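# NORMAL, DISCRETE OR CRITICAL: LIMITING LEAST FAVORABLE DISTRIBUTIONS IN GAUSSIAN REGRESSION UNDER MOMENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We consider the estimation, under squared error, of $d$ regression coefficients from $n$ observations with i.i.d. Gaussian design and Gaussian noise of known variance $\sigma^2$. Finitely many absolute moments of the coefficients are bounded from above, and $n/d\to\alpha$. Under every asymptotically least favorable sequence of priors, the empirical distribution of the coefficients tends to the same law. Our subject is the nature of this law.

It is normal exactly when the second moment is constrained and the centered normal law that exhausts this constraint satisfies the others. In all remaining cases it is discrete if $\sigma>0$, but for $\sigma=0$ and $\alpha<1$ it is neither discrete nor absolutely continuous. Its lower information dimension is then exactly $\alpha$, and its replica potential has infinitely many global minimizers. The minimax risk in its vicinity falls from the global value to zero when the sampling ratio is raised by any amount.

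It follows that, outside the normal case, no first order method with a fixed number of iterations is asymptotically minimax when $\alpha<1$ and the noise is small. This covers the $\ell_p$ ball for every finite $p\ne2$.

*Key words and phrases.* Least favorable distribution, moment constraints, linear regression, information dimension, first order methods.

## 1. Introduction

We observe $X$ and
$$y=X\theta+\sigma z,$$
where $X$ is an $n\times d$ matrix with independent $N(0,1/d)$ entries and $z\sim N(0,I_n)$ is independent of $X$. The loss is $\|\hat\theta-\theta\|^2$, where $\|v\|^2=d^{-1}\sum v_i^2$. We let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. The noise level $\sigma\ge0$ is known. Unless stated otherwise, $\alpha<1$ when $\sigma=0$.

Fix $0<p_1<\dots<p_k<\infty$ and $m_1,\dots,m_k\in(0,\infty)$, and put
$$P=\Big\{\tau:\int|x|^{p_j}\,d\tau(x)\le m_j,\ j=1,\dots,k\Big\}.$$
This set of distributions is convex and weakly compact. All that is known about $\theta$ is that the empirical distribution $L_\theta$ of its coordinates lies in $P$. Even exponents give the classes of Feldman (1991), and $k=1$ gives the $\ell_p$ balls. Call $P$ a *normal class* if $p_j=2$ for some $j$ and $N(0,m_j)\in P$.

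For $C\subset P$ write
$$R_d(C)=\inf_{\hat\theta}\ \sup_{\theta:\,L_\theta\in C}E\|\hat\theta-\theta\|^2 ,$$
an empty supremum being $0$. A sequence of priors on $\{\theta:L_\theta\in P\}$ is *asymptotically least favorable* if its Bayes risk is $R_d(P)-o(1)$. The priors need not have independent coordinates. We shall see that all such sequences make $L_\theta$ converge to one distribution $\tau^*$.

The problem is to describe $\tau^*$. For a single normal mean, Feldman showed that the least favorable distribution is normal or discrete. Theorem 1 shows that this alternative persists in regression when $\sigma>0$. Theorem 2, the main result, shows that for $\sigma=0$ the discrete case is replaced by a distribution of lower information dimension $\alpha$, which lies exactly at its own recovery threshold. Theorem 3 compares the regression problem with the scalar one and leads to the conclusion about first order methods.

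## 2. Background

Discreteness of least favorable distributions goes back to Ghosh (1964) for a bounded mean. Bickel and Collins (1983) treated other constraints, and Feldman (1991) treated moments. Later work includes Dytso, Poor, Bustin and Shamai (2018) and, on the number of atoms, Barletta and Dytso (2026). Fahs and Abou-Faycal (2018) showed, in the parallel problem of channel capacity, that a superquadratic cost forces bounded support. Donoho and Johnstone (1994) showed that the scalar moment problem governs $\ell_p$ balls in the sequence model.

In regression, Raskutti, Wainwright and Yu (2011) found minimax rates over $\ell_p$ balls with $p\le1$, and Dicker (2016) proved the asymptotic minimaxity of ridge regression over Euclidean spheres. Donoho, Johnstone, Maleki and Montanari (2011) found the least favorable distribution *for the lasso* when $p\le 1$. It has three atoms, with or without noise. Donoho, Johnstone and Montanari (2013) used scalar minimax rules within approximate message passing. For a *given* prior, Wu and Verdú (2012) identified information dimension as the recovery threshold, and Celentano and Montanari (2022) described gaps between Bayes, message passing and convex estimators. These works do not determine the prior that is least favorable against all estimators outside the normal case.

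We need some facts about the scalar model. Let $\xi\sim\tau$ and $Z\sim N(0,1)$ be independent, and let $Y_u=\sqrt u\,\xi+Z$ have density $h_u$. Put $V_u=\operatorname{Var}(Z\mid Y_u)$ and
$$b_\tau(u)=EV_u=1-\int h_u'^2/h_u .$$
The second equality is Brown's identity, and $b_\tau(u)/u$ is the Bayes risk for estimating $\xi$. We have $0\le b_\tau<1$ and $b_\tau(0)=0$.

For $u>0$, $b_\tau(u)$ is strictly concave in $\tau$. Indeed, equality in the convexity of Fisher information requires equal scores, hence equal densities and equal priors. Also $b_\tau(u)$ is jointly continuous in $u\ge0$ and $\tau$, for the weak topology. To see this, note that $h_u'^2/h_u$ converges pointwise and is dominated by $E\{(y-\sqrt u\xi)^2\phi(y-\sqrt u\xi)\}$, which converges pointwise and has integral $1$. Here $\phi$ is the standard normal density.

Comparison with a linear estimator gives
$$b_\tau(u)\le b_{N(0,m)}(u)=\frac{um}{1+um}\qquad\text{if }E\xi^2\le m.\tag{2.1}$$
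Let $\tau_c$ be the law of $c\xi$. Scaling and the inequality of Stam (1959) give
$$b_{\tau_c}(u)=b_\tau(c^2u),\qquad \frac1{1-b_{\tau*N(0,v)}(u)}\ge\frac1{1-b_\tau(u)}+uv.\tag{2.2}$$
If $\tau\in P$, $c<1$ and $v$ is small enough, then $\tau_c*N(0,v)$ satisfies all the constraints strictly. This follows from $|a+a'|^p\le(1+\varepsilon)|a|^p+C_{\varepsilon,p}|a'|^p$, and the same $v$ works if $\tau_c$ is first truncated to any interval $[-K,K]$. In particular,
$$\text{the laws with } b_\tau(u)\to1\text{ as }u\to\infty\text{ are dense in }P.\tag{2.3}$$

Let $I_\tau(u)$ be the mutual information of $\xi$ and $Y_u$, and let $H$ denote entropy. For $\tau\in P$, $H(\lfloor\sqrt u\,\xi\rfloor)$ is finite, and
$$|I_\tau(u)-H(\lfloor\sqrt u\,\xi\rfloor)|\le C\tag{2.4}$$
with an absolute constant [compare Guionnet and Shlyakhtenko (2007)]. Indeed, with $U=\lfloor\sqrt u\,\xi\rfloor$ the difference is $I(\xi;Y_u\mid U)-H(U\mid Y_u)$. The first term is at most $\frac12\log2$. The second is at most the entropy of $U-\lfloor Y_u\rfloor$, an integer variable with bounded second moment.

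By Guo, Shamai and Verdú (2005) and Guo, Wu, Shamai and Verdú (2011), for $u>0$,
$$2I_\tau'(u)=b_\tau(u)/u,\qquad (b_\tau(u)/u)'=-EV_u^2/u^2.\tag{2.5}$$

The *lower information dimension* of $\tau$ is $\liminf_{N\to\infty}H(\lfloor N\xi\rfloor)/\log N$. When $H(\lfloor\xi\rfloor)<\infty$, this ratio tends to $0$ for purely atomic laws and to $1$ for absolutely continuous laws [Rényi (1959)].

Finally, define the *replica potential*
$$\Psi_\tau(s)=2I_\tau(s)+\sigma^2s-\alpha\log s,\qquad s>0.$$
We use the following theorem [Reeves and Pfister (2019); in this generality, Barbier et al. (2019); see also Celentano and Montanari (2022)].

*Let $\sigma>0$, let $\tau$ have bounded support, and let $B_d(\tau)$ be the Bayes risk in the regression model when the $\theta_i$ are i.i.d. with law $\tau$. If $\Psi_\tau$ has a unique minimizer $s$, then $B_d(\tau)\to\alpha/s-\sigma^2$.*

Without uniqueness, let $s_-$ and $s_+$ be the smallest and largest minimizers. Then
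$$\alpha/s_+-\sigma^2\le\liminf B_d(\tau)\le\limsup B_d(\tau)\le\alpha/s_--\sigma^2.\tag{2.6}$$
For $\min\Psi_\tau$ is concave in $\alpha$, and every minimizer $s$ supplies the supergradient $-\log s$. So the minimizer is unique for all but countably many ratios. Approach $\alpha$ through such ratios from either side. The minimizers accumulate only in $[s_-,s_+]$, and the Bayes risk is monotone in $n$.

## 3. The main theorems

Put
$$f_\tau(u)=u\Psi_\tau'(u)=b_\tau(u)+\sigma^2u-\alpha,\qquad A_\tau(s,t)=\int_0^1f_\tau(s^{1-a}t^a)\,da .$$
Then $A_\tau(s,s)=f_\tau(s)$ and $\Psi_\tau(t)-\Psi_\tau(s)=A_\tau(s,t)\log(t/s)$. The function $A$ is jointly continuous in $(\tau,s,t,\alpha,\sigma)$, is concave in $\tau$, and is at least $-\alpha$.

Call a pair $(s,\tau)$ with $s>0$ and $\tau\in P$ *stable* if
$$A_\tau(s,t)\ge0\quad\text{for all }t\ge s.$$
Equivalently, $\Psi_\tau(t)\ge\Psi_\tau(s)$ for all $t\ge s$.

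**LEMMA 1.** *There is a smallest number $s^*$ that belongs to a stable pair, and exactly one $\tau^*\in P$ makes $(s^*,\tau^*)$ stable. Moreover, $f_{\tau^*}(s^*)=0$, the point $s^*$ is the smallest global minimizer of $\Psi_{\tau^*}$, and*
$$\rho:=\alpha/s^*-\sigma^2>0.$$

**PROOF.** For a centered normal law of small variance, $f_\tau$ is eventually positive, so stable pairs exist. They form a closed set. On this set $s$ is bounded away from $0$, because $f_\tau(0)=-\alpha$ and $P$ is compact. Hence $s^*$ exists.

Suppose $(s^*,\tau)$ is stable and $f_\tau(s^*)>0$. Then $\Psi_\tau$ increases on some interval $[s',s^*]$, so $(s',\tau)$ is stable, which is impossible. Thus $f_\tau(s^*)=0$. If two different laws were stable at $s^*$, their average would be stable and would have $f(s^*)>0$ by strict concavity. This proves uniqueness.

The potential $\Psi_{\tau^*}$ tends to infinity at $0$. Any of its minimizers on $(0,s^*]$ forms a stable pair with $\tau^*$, and so equals $s^*$. Finally, $\rho=b_{\tau^*}(s^*)/s^*\ge0$. If $\rho=0$, then $\sigma^2s^*=\alpha$ and every law in $P$ is stable at $s^*$, contrary to uniqueness. □

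The following proposition shows that $\tau^*$ is the distribution announced in the Introduction. Its formula for the risk is the one that (2.6) leads one to expect. We need it as a tool, in a local form, and prove it in Section 4.

For closed $C\subset P$, let $C^\eta$ be the set of laws in $P$ at Lévy distance at most $\eta$ from $C$. For any $\alpha>0$ and $\sigma\ge0$, let $\rho_C(\alpha,\sigma)$ be the supremum of $0$ and of the numbers $\alpha/s-\sigma^2$ over stable pairs with $\tau\in C$. Compactness, and the fact that limits of stable pairs are stable, give
$$\limsup_{(\alpha',\sigma',\eta)\to(\alpha,\sigma,0)}\rho_{C^\eta}(\alpha',\sigma')\le\rho_C(\alpha,\sigma).\tag{3.1}$$
For the same reason and by Lemma 1, $\rho_C<\rho_P=\rho$ whenever $\tau^*\notin C$.

**PROPOSITION.**

(a) *For every $\alpha>0$, $\sigma\ge0$ and closed $C\subset P$, we have $\limsup R_d(C)\le\rho_C(\alpha,\sigma)$.*

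(b) *$R_d(P)\to\rho$, and $R_d(\{\tau^*\}^\eta)\to\rho$ for every $\eta>0$.*

(c) *Asymptotically least favorable sequences exist. Under each of them, $L_\theta\to\tau^*$ weakly in probability.*

The next lemma extends Feldman's theorem to averages over noise levels and to arbitrary exponents. The use of analyticity and quadratic growth of the risk function is taken from his proof.

**LEMMA 2.** *Suppose $P$ is not a normal class. Let $\nu$ be a probability measure with compact support in $(0,\infty)$, and let $\tau$ maximize $G(\tau)=\int b_\tau(u)\,d\nu(u)$ over $P$. Then the support of $\tau$ has no accumulation point. It is finite if $p_1\ge2$.*

**PROOF.** By strict concavity $\tau$ is unique, hence symmetric. The point mass at $0$ satisfies the constraints strictly, so Lagrange multipliers exist. That is, there is
$$Q(x)=\sum_j\lambda_j|x|^{p_j},\qquad\lambda_j\ge0,$$
such that $\tau$ maximizes $G(\tau)-\int Q\,d\tau$ among all laws with finite $p_k$th moment, and $\lambda_j=0$ unless the $j$th constraint is an equality.

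We first show that $Q$ is not of the form $\lambda x^2$. If $Q=0$, then $\tau$ cannot be a maximizer, since $G(\tau)<1$ and $G(N(0,v))\to1$ as $v\to\infty$. If $Q=\lambda x^2$ with $\lambda>0$, then some $p_j=2$ and $\int x^2d\tau=m_j$. By (2.1), $N(0,m_j)$ also maximizes the Lagrangian. Strict concavity gives $\tau=N(0,m_j)$, so $P$ is a normal class, contrary to assumption.

Let $\psi_u(y)=E(Z\mid Y_u=y)$. Jensen's inequality gives
$$e^{\psi_u(y)^2/2}\le E(e^{Z^2/2}\mid Y_u=y)=\frac1{\sqrt{2\pi}\,h_u(y)}.$$
Since $h_u(y)\ge\tau([-a,a])\,\phi(|y|+\sqrt u\,a)$, we obtain $|\psi_u(y)|\le|y|+C$, uniformly on the support of $\nu$. Consequently the averaged risk function
$$r(x)=\iint\big(\psi_u(y)-y+\sqrt u\,x\big)^2\phi(y-\sqrt u\,x)\,dy\,d\nu(u)$$
is entire and even, and is $O(1+x^2)$ on the real line. Also $\int r\,d\tau=G(\tau)$.

Fix $x$, and let $r_\varepsilon$ be the corresponding function for the prior $(1-\varepsilon)\tau+\varepsilon\delta_x$. The value of $G$ at this prior is at least $(1-\varepsilon)G(\tau)+\varepsilon r_\varepsilon(x)$. Optimality therefore gives $r_\varepsilon(x)\le c_0+Q(x)$, where $c_0=G(\tau)-\int Q\,d\tau$. The Bayes rules converge pointwise as $\varepsilon\to0$, so Fatou's lemma gives $r\le c_0+Q$. Both sides have the same integral under $\tau$. Hence
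$$r=c_0+Q\quad\text{on the support of }\tau.\tag{3.2}$$

Suppose that distinct positive support points converge to $x_0\ge0$. If $x_0>0$, analyticity gives $r=c_0+Q$ on $(0,\infty)$. The same holds if $x_0=0$. For near $0+$ the difference is a convergent power series plus finitely many real powers of $x$, so it either vanishes identically or is asymptotic to its first nonzero term.

In both cases $Q=r-r(0)$ is $O(x^2)$ at $0$ and at infinity. This forces $Q=\lambda x^2$, which has been excluded. By symmetry, the support has no accumulation point.

If $p_1\ge2$, then $Q$ must contain a power greater than $2$. By (3.2) the support is then bounded, hence finite. □

Call the global minimizers of $\Psi_{\tau^*}$ the *phases* of $\tau^*$. By Lemma 1 they form the closed set
$$F=\{t\ge s^*:A_{\tau^*}(s^*,t)=0\},$$
which contains $s^*$. They are the active constraints in the definition of stability.

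**LEMMA 3.**

(a) *No $\tau\in P$ satisfies $A_\tau(s^*,t)>0$ both for all $t\in F$ and for all sufficiently large $t$.*

(b) *Let $T\subset[s^*,\infty)$ be compact and nonempty. Then either $\tau^*$ maximizes over $P$ a functional $G$ of the form in Lemma 2, or some $\tau\in P$ has $A_\tau(s^*,t)>0$ on $T$ and $b_\tau(u)\to1$ as $u\to\infty$.*

(c) *If $F$ is bounded, then $\tau^*$ maximizes such a functional $G$.*

**PROOF.** (a) Suppose $\tau$ is such a law. The set $\{t\ge s^*:A_\tau(s^*,t)\le0\}$ is compact and disjoint from $F$, so $A_{\tau^*}(s^*,\cdot)$ has a positive lower bound on it. For small $\varepsilon>0$ the function
$$(1-\varepsilon)A_{\tau^*}(s^*,t)+\varepsilon A_\tau(s^*,t)$$
is therefore nonnegative for all $t\ge s^*$, and it is positive at $s^*$. By concavity, $(1-\varepsilon)\tau^*+\varepsilon\tau$ is stable at $s^*$ and has $f(s^*)>0$. This contradicts Lemma 1.

(b) If the second alternative fails, then (2.3) and continuity give
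$$\max_{\tau\in P}\min_{t\in T}A_\tau(s^*,t)\le0.$$
Apply the minimax theorem to $P$ and the probability measures on $T$. Both sets are compact and convex, and the payoff is continuous, concave in $\tau$ and linear in the measure. We obtain a probability measure $\mu$ on $T$ with $\int A_\tau(s^*,t)\,d\mu(t)\le0$ for all $\tau\in P$.

For $\tau^*$ this integral is nonnegative, so $\tau^*$ maximizes it. Up to an additive constant the integral is $\int b_\tau\,d\nu$, where $\nu$ is the law of $(s^*)^{1-a}t^a$ for independent $t\sim\mu$ and $a$ uniform on $[0,1]$.

(c) Take $T=F$ in (b). If $b_\tau(u)\to1$, then $A_\tau(s^*,t)>0$ for large $t$, because $\sigma>0$ or $\alpha<1$. So (a) excludes the second alternative. □

**THEOREM 1.** *If $P$ is a normal class, with $p_j=2$, then $\tau^*=N(0,m_j)$.*

*If $P$ is not a normal class and $\sigma>0$, then the support of $\tau^*$ has no accumulation point. It is finite if $p_1\ge2$, and it has at least $(1+\rho/\sigma^2)^{\alpha/2}$ points.*

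**PROOF.** In a normal class, (2.1) shows that $(s^*,N(0,m_j))$ is stable, and Lemma 1 applies.

If $\sigma>0$, then $\Psi_{\tau^*}$ increases strictly beyond $t_0=\alpha/\sigma^2$. So $F$ is bounded, and Lemmas 3(c) and 2 describe the support.

By (2.5), $I_{\tau^*}$ is concave, so $2I_{\tau^*}(s^*)\ge b_{\tau^*}(s^*)=\alpha-\sigma^2s^*$. The inequality $\Psi_{\tau^*}(t_0)\ge\Psi_{\tau^*}(s^*)$ now gives
$$2I_{\tau^*}(t_0)\ge\alpha\log(t_0/s^*)=\alpha\log(1+\rho/\sigma^2).$$
Mutual information is at most the logarithm of the number of support points. □

**THEOREM 2.** *Suppose $P$ is not a normal class and $0<\alpha<1$. Let $s^*$, $\tau^*$ and $\rho$ refer to $\sigma=0$.*

(i) *The set of phases of $\tau^*$ is unbounded.*

(ii) *For $\xi\sim\tau^*$,*
$$-\infty<\liminf_{N\to\infty}\big\{H(\lfloor N\xi\rfloor)-\alpha\log N\big\}<\infty .$$
*In particular, the lower information dimension of $\tau^*$ is $\alpha$. Its absolutely continuous part has mass at most $\alpha$, and its atoms have total mass at most $1-\alpha$.*

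(iii) *Keep $\tau^*$ fixed, and take noiseless observations with $n/d\to\beta$. Then*
$$\lim_{\eta\downarrow0}\ \limsup_{d\to\infty}R_d(\{\tau^*\}^\eta)=\begin{cases}\rho>0,&\beta=\alpha,\\0,&\beta>\alpha.\end{cases}$$

(iv) *Let $(s^*(\sigma),\tau^*(\sigma))$ be the optimal pair at noise level $\sigma$. As $\sigma\downarrow0$ it converges to $(s^*,\tau^*)$, and the number of its phases tends to infinity.*

**PROOF.** (i) Suppose $F$ is bounded. By Lemmas 3(c) and 2, $\tau^*$ is purely atomic. Rényi's theorem, (2.4) and the monotonicity of $I_{\tau^*}$ give $I_{\tau^*}(t)=o(\log t)$. Thus
$$\Psi_{\tau^*}(t)=2I_{\tau^*}(t)-\alpha\log t\to-\infty,$$
which contradicts stability.

(ii) By (2.4), $H(\lfloor N\xi\rfloor)-\alpha\log N=\frac12\Psi_{\tau^*}(N^2)+O(1)$. The potential is bounded below, and by (i) it attains its minimum at arbitrarily large $t$. Since $|f_{\tau^*}|\le1$, replacing such a $t$ by $\lceil\sqrt t\,\rceil^2$ changes the potential by $o(1)$. This proves the displayed assertion.

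Now split $\tau^*$ into its atomic, absolutely continuous and singular continuous parts. The entropy $H(\lfloor N\xi\rfloor)$ differs by at most $\log3$ from the weighted average of the three corresponding entropies. Divided by $\log N$, the first tends to $0$, the second tends to $1$, and the third has all its limit points in $[0,1]$. The bounds on the masses follow.

(iii) The case $\beta=\alpha$ is part (b) of the Proposition. At ratio $\beta>\alpha$ the potential of $\tau^*$ is $\Psi_{\tau^*}(t)-(\beta-\alpha)\log t$, which tends to $-\infty$ along $F$. So $\tau^*$ belongs to no stable pair at that ratio, and $\rho_{\{\tau^*\}}(\beta,0)=0$. Apply part (a) of the Proposition and (3.1).

(iv) A pair that is stable without noise is stable with noise, so $s^*(\sigma)\le s^*$. Every limit point of $(s^*(\sigma),\tau^*(\sigma))$ is stable for $\sigma=0$. By Lemma 1 it equals $(s^*,\tau^*)$.

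Suppose the number of phases stays bounded along a sequence $\sigma_i\downarrow0$. Passing to a subsequence, we may list the phases as $t_{i1},\dots,t_{iq}$, where each $t_{il}$ converges or tends to infinity as $i\to\infty$. Let $T$ be the set of finite limits. It is a finite subset of $[s^*,\infty)$ containing $s^*$.

By (ii) and Lemma 2, $\tau^*$ maximizes no functional $G$. So Lemma 3(b), with $\sigma=0$, provides $\tau\in P$ such that $A_\tau(s^*,\cdot)>0$ on $T$ and $b_\tau(u)\to1$.

Consider $A_\tau(s^*(\sigma_i),t_{il})$ at noise level $\sigma_i$. If $t_{il}$ converges, it has a positive limit by continuity. If $t_{il}\to\infty$, its lower limit is at least $1-\alpha$. For large $i$, then, $A_\tau(s^*(\sigma_i),t)$ is positive at every phase, and also for all large $t$. This contradicts Lemma 3(a) at noise level $\sigma_i$. □

We now compare $\tau^*$ with the solution of the scalar problem. Let $M(s)=\max_{\tau\in P}b_\tau(s)$, which is Feldman's minimax risk at signal to noise ratio $s$, measured in units of the noise variance. Let $s^\circ$ be the smallest solution of
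$$M(s)+\sigma^2s=\alpha.$$
Let $\tau^\circ$ attain $M(s^\circ)$, and put $\rho^\circ=\alpha/s^\circ-\sigma^2$. This is the fixed point associated with minimax message passing in the approach of Donoho, Johnstone and Montanari (2013).

**THEOREM 3.** *Always $\rho\le\rho^\circ$, and equality implies $\tau^*=\tau^\circ$.*

(i) *If $P$ is not a normal class and $\alpha<1$, there is $\sigma_1>0$ such that $\rho<\rho^\circ$ for $0\le\sigma<\sigma_1$.*

(ii) *Equality holds in each of the following cases: $P$ is a normal class; $\alpha\ge3$ and $\sigma>0$; $\sigma$ is sufficiently large; $\alpha>1$ and $\sigma>0$ is sufficiently small.*

*The thresholds for $\sigma$ depend on $P$ and $\alpha$.*

**PROOF.** Since $f_{\tau^*}(s^*)=0$, we have $s^\circ\le s^*$. If equality holds, then $\tau^*$ attains $M(s^\circ)$, so $\tau^*=\tau^\circ$ by strict concavity.

(i) For $\sigma=0$, the law $\tau^\circ$ is purely atomic by Lemma 2, while $\tau^*$ is not by Theorem 2. Hence $s^\circ<s^*$. This persists for small $\sigma$, because $s^\circ$ is nonincreasing in $\sigma$ and $s^*$ is continuous at $\sigma=0$.

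(ii) It suffices to show that $f_{\tau^\circ}\ge0$ on $[s^\circ,\infty)$, for then $(s^\circ,\tau^\circ)$ is stable. In a normal class $\tau^\circ$ is normal by (2.1), and $f_{\tau^\circ}$ is increasing.

In the other cases $\sigma>0$, and $f_{\tau^\circ}(u)\ge0$ for $u\ge\alpha/\sigma^2$. By (2.5),
$$(f_{\tau^\circ}(u)/u)'=(\alpha-EV_u^2)/u^2 .$$
So it suffices to show that, under $\tau^\circ$,
$$EV_u^2\le\alpha\qquad\text{for }s^\circ\le u\le\alpha/\sigma^2.\tag{3.3}$$
Jensen's inequality gives $EV_u^l\le EZ^{2l}$ for $l\ge1$. With $l=2$ this proves (3.3) for $\alpha\ge3$. With $l=3$ and the Cauchy–Schwarz inequality it gives $EV_u^2\le(15M(u))^{1/2}$. Since $M(u)\to0$ as $u\to0$, this proves (3.3) for large $\sigma$.

Finally let $\alpha>1$ and $\sigma\to0$. Then $s^\circ\ge(\alpha-1)/\sigma^2\to\infty$, so $M(s^\circ)\to1$, and $u/s^\circ\le\alpha/(\alpha-1)$ in (3.3). After rescaling, it is enough to prove the following: if $b_{\tau_i}(1)\to1$ and the $u_i\ge1$ are bounded, then $EV_{u_i}^2\to1$ under $\tau_i$.

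Let $\pi_i$ be the conditional law of $Z$ given $Y_1$, and let $h$ be the density of $Y_1$. For every real $a$,
$$\int e^{-aw}\,d\pi_i(w)=e^{a^2/2}\,\frac{h(Y_1+a)}{h(Y_1)},$$
and
$$E\Big|\frac{h(Y_1+a)}{h(Y_1)}-1\Big|\le|a|\int|h'|\le|a|\sqrt{1-b_{\tau_i}(1)}\to0.$$
So the Laplace transform of $\pi_i$ converges in probability, at every point, to that of $N(0,1)$.

An observation at level $u$ is equivalent to $Y_1$ together with $\sqrt{u-1}\,\xi+Z'$, where $Z'$ is a new standard normal variable. Hence $V_u/u$ is distributed as the variance of the law proportional to
$$e^{\zeta w-(u-1)w^2/2}\,d\pi_i(w),\qquad\zeta=(u-1)Z-\sqrt{u-1}\,Z'.$$
By the convergence of the Laplace transforms, this variance tends in probability to $1/u$, uniformly for bounded $\zeta$ and bounded $u\ge1$. Since $\zeta$ is tight, $V_{u_i}\to1$ in probability. The bound $EV_u^3\le15$ then gives $EV_{u_i}^2\to1$. □

A *first order method*, in the sense of Celentano, Montanari and Wu (2020), alternates multiplications by the design matrix and its transpose with fixed Lipschitz maps. These maps act coordinatewise on the earlier iterates and the data.

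**COROLLARY.** *For every first order method with a fixed number of iterations, the maximum risk over $\{\theta:L_\theta\in P\}$ has lower limit at least $\rho^\circ$. Under the conditions of Theorem 3(i), all these methods therefore exceed the minimax risk asymptotically by at least $\rho^\circ-\rho>0$.*

**PROOF.** Let the $\theta_i$ be i.i.d. with a law $\tau$ of finite variance. Put $e(s)=b_\tau(s)/s$, with $e(0)$ the variance of $\tau$. Theorem 1 of Celentano, Montanari and Wu (2020) states that the loss after $l$ iterations converges in probability to a constant at least $e(s_l)$, where
$$s_0=0,\qquad s_{l+1}=\alpha/(\sigma^2+e(s_l)).$$

Fix $c<1$ and put $s'=s^\circ/c^2$. For small $v>0$, the law $\tau^\circ_c*N(0,v)$ satisfies the constraints strictly, and it has $f(s')>0$ by (2.2). Both properties survive truncation at a large level. Let $\tau$ be the truncated law.

Since $e$ is nonincreasing and $f_\tau(s')>0$, induction gives $s_l\le s'$. Thus $e(s_l)\ge e(s')\ge\alpha/s'-\sigma^2$. By the law of large numbers, $L_\theta\in P$ with probability tending to $1$. Now let $c\uparrow1$. □

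**REMARKS.** (a) For any $s>0$, the choice $\alpha=3$, $\sigma^2=(3-M(s))/s$ gives $s^\circ=s$, because $M$ is nondecreasing. By Theorem 3, $\tau^*$ is then the scalar least favorable distribution at $s$. So Theorem 1 contains Theorem 1 of Feldman (1991).

(b) The gap in the Corollary does not come from sparsity or from a nonconvex parameter set. It occurs for the $\ell_4$ ball, and for a variance bound $m$ combined with any fourth moment bound below $3m^2$. Its source is the discreteness of the scalar least favorable distribution. That law stops first order methods at $s^\circ$, but at low noise it has too little entropy to stop an unrestricted estimator.

(c) We have not determined whether the upper information dimension in Theorem 2 also equals $\alpha$, or whether $\tau^*$ has a singular continuous part. If it has none, the proof of Theorem 2(ii) shows that its atoms have mass exactly $1-\alpha$.

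## 4. Proof of the Proposition

Estimators may be randomized, since averaging over the randomization does not increase the risk. We select among candidates by sample splitting. The lists of candidates in Step 2 are formed by a device familiar from channel simulation [see Cuff (2013)]. Throughout, $n_0=\lfloor\varepsilon d\rfloor$, where $\varepsilon>0$ is small.

**Step 1: selection.** Let $v_1,\dots,v_N$ be candidates that, given $\theta$, are independent of a block of $n_0$ observations. Let $\hat v$ minimize the residual sum of squares on that block. We claim that if $\log N\le\kappa n_0$ with $0<\kappa<1/16$, then
$$\sigma^2+E\|\hat v-\theta\|^2\le\Big(\frac{e^{\sqrt\kappa}}{1-2\sqrt\kappa}+o(1)\Big)\Big(\sigma^2+E\min_i\|v_i-\theta\|^2\Big),\tag{4.1}$$
uniformly in $\theta$ and in the candidates.

Condition on the candidates and put $a_i=\sigma^2+\|v_i-\theta\|^2$, with $a_1$ the smallest. The residual sums of squares are $n_0a_iW_i$, where each $W_i$ is distributed as $\chi^2_{n_0}/n_0$. The selected $a_i$ is thus at most $a_1W_1\max_iW_i^{-1}$.

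With $l=\lceil\sqrt\kappa\,n_0\rceil$,
$$EW_i^{-l}=\prod_{j=1}^l(1-2j/n_0)^{-1}\le(1-2l/n_0)^{-l}.$$
So for large $d$,
$$\big(E\max_iW_i^{-2}\big)^{1/2}\le\big(E\max_iW_i^{-l}\big)^{1/l}\le\frac{N^{1/l}}{1-2l/n_0}.$$
Since $EW_1^2\to1$, the Cauchy–Schwarz inequality proves (4.1).

**Step 2: part (a) when all laws in $C$ are supported on $[-K,K]$.** Fix $\gamma>0$ and $\kappa\in(0,1/16)$. Choose $\eta\in(0,\varepsilon)$ with $5\alpha\eta^2/\gamma^2<\kappa\varepsilon/4$, and a finite $\eta$-net $\mathcal N\subset C$ in the quadratic Wasserstein distance.

Reserve $n_0$ observations, and call the others $(X_1,y_1)$. For $\tau\in\mathcal N$, let $g_\tau(X_1,\cdot)$ be the posterior mean for i.i.d. coordinates with law $\tau$ and noise variance $\sigma^2+\gamma^2$. Draw independent standard normal vectors $w_i$, and apply Step 1 to the candidates
$$g_\tau(X_1,y_1+\gamma w_i),\qquad\tau\in\mathcal N,\quad 1\le i\le\lceil e^{\kappa n_0/2}\rceil .$$
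They all lie in $[-K,K]^d$.

By first permuting the columns at random, we may assume that $\theta$ is a uniformly permuted version of a fixed vector. Choose $\tau\in\mathcal N$ within $\eta$ of $L_\theta$. Let $\theta'$ have i.i.d. coordinates with law $\tau$. Couple the two vectors by arranging the entries of $\theta$ in the same order as those of $\theta'$, with ties broken at random. Then $\|\theta-\theta'\|$ is the Wasserstein distance between $L_\theta$ and $L_{\theta'}$.

Put $y'=y_1+X_1(\theta'-\theta)$. The squared Euclidean length $|y'-y_1|^2$ is $\|\theta-\theta'\|^2$ times a $\chi^2_{n-n_0}$ variable. Hence, with probability tending to $1$ uniformly over $L_\theta\in C$,
$$\|\theta-\theta'\|\le2\eta,\qquad|y'-y_1|^2/\gamma^2\le\kappa n_0/4.\tag{4.2}$$

Condition on everything except the $w_i$, and set
$$\Lambda=E_w\|g_\tau(X_1,y'+\gamma w)-\theta'\|^2,\qquad D=\{x:\|g_\tau(X_1,x)-\theta'\|^2\le\Lambda+\varepsilon\}.$$
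Markov's inequality gives $\Pr(y'+\gamma w\in D)\ge q:=\varepsilon/(4K^2+\varepsilon)$. Applying the Cauchy–Schwarz inequality to the Gaussian likelihood ratio, we obtain, on (4.2),
$$\Pr(y_1+\gamma w\in D)\ge q^2e^{-|y'-y_1|^2/\gamma^2}\ge q^2e^{-\kappa n_0/4}.$$
So some $y_1+\gamma w_i$ falls in $D$ with probability tending to $1$. The expected loss of the best candidate is therefore at most $E\Lambda+\varepsilon+8K\eta+o(1)$.

Now $E\Lambda$ is exactly the Bayes risk for $\tau$ with $n-n_0$ observations and noise variance $\sigma^2+\gamma^2$. A minimizer of the potential forms a stable pair with $\tau$, so (2.6) gives
$$\limsup E\Lambda\le\rho_C\big(\alpha-\varepsilon,\sqrt{\sigma^2+\gamma^2}\big).$$
Use (4.1), let $\varepsilon,\gamma,\kappa\to0$, and apply (3.1).

**Step 3: part (a) in general.** Fix $\varepsilon$ and $\kappa$. Put $\ell=\lceil\eta d\rceil$, where $\eta<\varepsilon/2$ is so small that $\log\binom d\ell\le\kappa n_0$ for large $d$.

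Let $J$ index the $\ell$ largest values of $|\theta_i|$, and let $\tilde\theta$ be $\theta$ with these entries set to zero. Then $L_{\tilde\theta}$ lies in the closed set $C'$ of laws in $C^{2\eta}$ supported on $[-K,K]$, where $K=(m_1/\eta)^{1/p_1}$. Split the observations into blocks of sizes $n-2n_0$, $n_0$ and $n_0$.

Suppose first that $J$ is known. Project the first block onto the orthogonal complement of its columns indexed by $J$, and insert new independent Gaussian columns in those positions. This produces exactly our model, with parameter $\tilde\theta$ and $n-2n_0-\ell$ observations. Step 2, applied to $C'$, gives an estimate $v$ with
$$E\|v-\tilde\theta\|^2\le\rho_{C^{2\eta}}(\alpha-2\varepsilon-\eta,\sigma)+o(1).$$
We may take $v$ to vanish on $J$.

On the second block, estimate $\theta_J$ by regressing $y_2-X_2v$ on the columns $X_{2,J}$. Given $v$, the errors of this regression are independent of $X_{2,J}$ and have variance $\sigma^2+\|v-\tilde\theta\|^2$. Also
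$$E\operatorname{tr}(X_{2,J}^TX_{2,J})^{-1}=\frac{d\ell}{n_0-\ell-1}.$$
The resulting estimate $v^J$ of the whole vector therefore satisfies
$$\sigma^2+E\|v^J-\theta\|^2=\Big(1+\frac{\ell}{n_0-\ell-1}\Big)\big(\sigma^2+E\|v-\tilde\theta\|^2\big).$$

Since $J$ is unknown, compute such an estimate for every set of size $\ell$, and select among them on the third block. Use (4.1). Let $\eta\to0$, then $\kappa,\varepsilon\to0$, and apply (3.1). This proves (a).

**Step 4: part (b).** In view of (a), it suffices to construct priors on $\{\theta:L_\theta\in\{\tau^*\}^\eta\}$ whose Bayes risks come arbitrarily close to $\rho$.

Fix $c<1$. If $\sigma>0$, put $v=0$ and $\sigma_0=\sigma$. If $\sigma=0$, take a small $v>0$ and put $\sigma_0^2=v(1-\sqrt\alpha)^2/2$. Write $\tilde\Psi$ for the potential at noise level $\sigma_0$. For $t>s^*$, scaling and stability give
$$\tilde\Psi_{\tau^*_c}(t/c^2)-\tilde\Psi_{\tau^*_c}(s^*/c^2)\ge(\sigma_0^2/c^2-\sigma^2)(t-s^*)>0.$$

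Let $\tau'$ be $\tau_c^*$ truncated to $[-K,K]$. All minimizers of $\tilde\Psi_{\tau'}$ are at most $\alpha/\sigma_0^2$. As $K\to\infty$, its increments converge locally uniformly to those of $\tilde\Psi_{\tau_c^*}$. For large $K$ its minimizers are therefore at most $s^*/c^2+\varepsilon$. By (2.6), the Bayes risk for $\tau'$ at noise level $\sigma_0$ satisfies
$$\liminf B_d(\tau')\ge\frac{\alpha}{s^*/c^2+\varepsilon}-\sigma_0^2.\tag{4.3}$$

Let $\theta=\theta'+\sqrt v\,w$, where $\theta'$ has i.i.d. coordinates with law $\tau'$ and $w\sim N(0,I_d)$. Take $c$ near $1$, then $v$ small, then $K$ large. The law of a coordinate is close to $\tau^*$ and satisfies the constraints strictly. So $L_\theta\in\{\tau^*\}^\eta$ with probability tending to $1$. Our prior is the law of $\theta$ conditioned on this event. Let $r_d$ be its Bayes risk.

The Bayes rule for this prior, truncated to $[-K,K]^d$, estimates $\theta'$ in the unconditioned model with risk at most $(\sqrt{r_d}+\sqrt v)^2+o(1)$. If $\sigma>0$, that model is the one in (4.3).

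If $\sigma=0$, then $y\sim N(X\theta',vXX^T)$ given $(X,\theta')$. The smallest eigenvalue of $XX^T$ tends in probability to $(1-\sqrt\alpha)^2$. So, outside an event of vanishing probability, $y$ can be simulated from $X\theta'+\sigma_0z$ by adding Gaussian noise with covariance $vXX^T-\sigma_0^2I$. In both cases
$$B_d(\tau')\le(\sqrt{r_d}+\sqrt v)^2+o(1).$$
Combine this with (4.3), and let $\varepsilon\to0$, $v\to0$ and $c\to1$. This proves (b). A diagonal choice of these priors is asymptotically least favorable.

**Step 5: part (c).** Let $C$ be the set of laws in $P$ at distance at least $\eta$ from $\tau^*$, so that $\rho_C<\rho$. From $n-n_0$ observations compute the two estimates that (a) provides for $P$ and for $C$. Select between them on the remaining block.

By (4.1) and (3.1), for every $\varepsilon'>0$ we obtain in this way an estimator whose risk, for large $d$, is at most $\rho+\varepsilon'$ when $L_\theta\in P$ and at most $\rho_C+\varepsilon'$ when $L_\theta\in C$. The Bayes risk of any prior $\Pi_d$ on $\{\theta:L_\theta\in P\}$ is then at most
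$$\rho+\varepsilon'-(\rho-\rho_C)\,\Pi_d(L_\theta\in C).$$
If the Bayes risks tend to $\rho$, it follows that $\Pi_d(L_\theta\in C)\to0$. □
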